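# Saturated Voltage Regulation of a Supercapacitor Storage Interface with Asymptotically Optimal Hold Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the averaged model of a boost–buck converter that links a supercapacitor of capacitance $C_{sc}$ to a constant current load. The parameters are known and the duty ratios are confined to an interval. Morales, Cisneros, Ortega and Sanchez-Squella claimed for this system asymptotic regulation of the output voltage and practical regulation of the intermediate voltage, for all time. We give a necessary and sufficient condition for these objectives to be attainable. It fails whenever the load draws power.

Under three explicit inequalities on the parameters, we then construct a saturated static feedback. For all positive gains, it makes both voltage errors decay exponentially, with no residual term, while the supercapacitor voltage lies in an explicit working range. If the condition holds, the closed loop is globally exponentially stable. If it fails, then from any fixed state whose supercapacitor voltage is interior to the operating window, regulation lasts $C_{sc}\tau-O(\log C_{sc})$ as $C_{sc}\to\infty$, with $\tau$ in closed form. Conversely, no admissible input, starting from a bounded state with the same supercapacitor voltage, keeps both errors below a small tolerance $\delta$ for longer than $C_{sc}\tau+O(\delta C_{sc}+\sqrt{C_{sc}})$.

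**Key words:** Power converters; Energy storage; Passivity-based control; Input constraints.

## 1 Introduction

Supercapacitors supply power during short outages and recover braking energy in vehicles. Their voltage changes considerably with the stored charge, so they are connected to the load through a converter that can raise or lower the voltage in either direction of power flow. Such a unit is judged by how accurately it regulates and by how long it can do so.

Morales, Cisneros, Ortega and Sanchez-Squella [1] studied a boost stage followed by a buck stage. They observed that a discharging supercapacitor admits no regulated equilibrium, and proposed a controller with a sign-switching gain. Their main result [1, Proposition 1] states that the output voltage converges to its reference and that the intermediate voltage has an ultimately bounded error. Positivity of the voltages and admissibility of the duty ratios are assumed along the closed loop. As Remark 1 explains, this statement cannot hold for a positive load current, so an improvement must also determine the horizon of regulation.

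Our design draws on two lines of work.

The first is feedback of the passive output of the incremental energy, due to Sanders and Verghese [2]. Zonetti et al. [3] use cross terms to obtain global exponential stability, and they treat saturation, but they need an equilibrium. Cisneros et al. [4] obtain global tracking, but they need a bounded reference trajectory on $[0,\infty)$. Neither object exists during a discharge.

The second is the generation of references from an invariance equation. This idea underlies regulator theory [5] and slow-manifold design [6]. For boost converters, whose zero dynamics are unstable on the low-current branch [7], it appears in [8] and [9].

The quasi-static time for a supercapacitor at constant power is known for an RC model [10]. Maximizing the time before a constraint is violated is called drift counteraction [11]. Our upper bound uses block averaging in the spirit of [12].

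The contributions are the following.

- We characterize exactly when the objectives of [1] can be met with admissible inputs.
- Under Assumptions 1 and 2 below, we replace practical regulation by exponential regulation of both voltages on a working range of the supercapacitor voltage. The feedback respects the input bounds, has no singularity and uses no gain switching.
- Under the same assumptions, we show that its hold time is optimal among all admissible inputs, to leading order for large capacitance and small tolerance.

To our knowledge, these results are new for this system. The key step is to choose an invariant curve of the zero dynamics that is admissible, covers almost the whole operating window, and preserves the damping of the error system.

Section 2 states the problem and Section 3 proves two limitations valid for every controller. The feedback is designed in Section 4, and the main result is given in Section 5. Section 6 evaluates it on the data of [1], and Section 7 concludes.

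**Notation.** We abbreviate $L=L_1$, $R=R_1$, $C=C_{sc}$, $v=x_2^\star$ and $g=1+RG_{sc}$. Units are fixed. From Subsection 3.2 on, the positive constants $K,c,\lambda$ and those in $O(\cdot)$ may depend on the references, the load, the gains and all parameters *except* $C$. They do not depend on the solution. The values of $K$ and $c$ may change from line to line.

## 2 System Description, Modelling and Control Objective

The model of [1] is

$$
\begin{aligned}
L\dot x_1&=-Rx_1+x_5-x_2u_1, &&\text{(1a)}\\
C_1\dot x_2&=-Gx_2+x_1u_1-x_3u_2, &&\text{(1b)}\\
L_2\dot x_3&=-R_2x_3-x_4+x_2u_2, &&\text{(1c)}\\
C_2\dot x_4&=x_3-I_L, &&\text{(1d)}\\
C\dot x_5&=-G_{sc}x_5-x_1. &&\text{(1e)}
\end{aligned}
$$

The inductor currents are $x_1,x_3$. The intermediate, output and supercapacitor voltages are $x_2,x_4,x_5$. An input, and any solution it generates, is called *admissible* if the input is measurable and $u_1,u_2\in U:=[u_m,u_M]$, where $0<u_m<u_M\le1$.

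**Assumption 1.** The load $I_L\in\mathbb R$ is constant and all circuit parameters are positive.

Fix references $v,x_4^\star>0$, and let $\tilde x_2=x_2-v$ and $\tilde x_4=x_4-x_4^\star$. The objectives of [1] are:

- **O1** $\tilde x_4(t)\to0$.
- **O2** $\limsup_{t\to\infty}|\tilde x_2(t)|\le m$, where $m$ can be made arbitrarily small.
- **O3** O1 and O2 hold for every initial state, with bounded signals.

Define the steady duty ratio of the buck stage and the power demanded from the boost stage by

$$
u_2^\star=\frac{x_4^\star+R_2I_L}{v},\qquad P=Gv^2+R_2I_L^2+x_4^\star I_L=v(Gv+I_Lu_2^\star). \tag{2}
$$

The stored energy is $E=F+\frac12Cx_5^2$, where $F=\frac12(Lx_1^2+C_1x_2^2+L_2x_3^2+C_2x_4^2)$. It satisfies

$$
\dot E=-Rx_1^2-Gx_2^2-R_2x_3^2-G_{sc}x_5^2-I_Lx_4. \tag{3}
$$

**Remark 1.** Let $I_L>0$. If O1 held along a solution on $[0,\infty)$, then (3) would give $E\to-\infty$. Hence no input achieves O1, and [1, Proposition 1] cannot hold as stated. The positivity and input bounds assumed in its proof cannot persist for all time. This does not conflict with the tests reported in [1], which cover finite intervals.

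When O1–O3 are unattainable, we ask for regulation of both voltages for as long as possible. The design uses the following hypothesis.

**Assumption 2.** $\quad u_2^\star\in U,\qquad 4RP\le(u_Mv)^2,\qquad R^2C>2L(2+RG_{sc}).$

The first condition says that the buck stage can produce the output. The second says that $P$ does not exceed the maximum power of a source $u_Mv$ with series resistance $R$. The third implies that the loop formed by $L$ and $C$ is overdamped.

## 3 Two Limitations Valid for Every Controller

### 3.1 Regulation on an infinite horizon

**Lemma 1.** *Under Assumption 1, every admissible solution is defined and bounded on $[0,\infty)$. Moreover, the following are equivalent.*

*(a) For each $m>0$, some admissible solution satisfies $\limsup_{t\to\infty}(|\tilde x_2|+|\tilde x_4|)\le m$.*

*(b) The data satisfy*

$$
u_2^\star\in U\qquad\text{and}\qquad u_m^2\le-\frac{gP}{G_{sc}v^2}\le u_M^2. \tag{4}
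$$

*(c) Some admissible control achieves O1–O3 with $m=0$.*

**Proof.** We have

$$
\tfrac{d}{dt}(L_2C_2x_3x_4)=C_2x_4(-R_2x_3-x_4+x_2u_2)+L_2x_3(x_3-I_L).
$$

For small $\alpha>0$, the form $E+\alpha L_2C_2x_3x_4$ is positive definite. By (3) and Young's inequality,

$$
\tfrac{d}{dt}(E+\alpha L_2C_2x_3x_4)\le-c|x|^2+K|I_L||x| \tag{5}
$$

for every admissible input. Thus solutions are bounded, and $\limsup|x|\le M$ with $M$ independent of the solution.

(b)⇒(c). For $P<0$ put

$$
y^\star=\sqrt{-P/(gG_{sc})},\qquad x^\star=(-G_{sc}y^\star,\,v,\,I_L,\,x_4^\star,\,y^\star). \tag{6}
$$

By (4), the constant input $(gy^\star/v,u_2^\star)$ is admissible, and it has $x^\star$ as an equilibrium. Under this input $x-x^\star$ solves (1) with $I_L=0$, so it decays exponentially by (5).

(c)⇒(a) is immediate.

(a)⇒(b). Take $m=1/k$ and shift time so that the corresponding solution satisfies $|x|\le M+1$ and $|\tilde x_2|+|\tilde x_4|\le2/k$ on $[-k,k]$. Along a subsequence, the states converge locally uniformly and the inputs converge weak-$*$. Since (1) is affine in $u$ and $U^2$ is convex, the limit is a bounded admissible solution on $\mathbb R$ with $\tilde x_2\equiv\tilde x_4\equiv0$.

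Equations (1d), (1c) and (1b) give, in turn, $x_3=I_L$, $u_2=u_2^\star\in U$ and $x_1u_1=P/v$ almost everywhere.

If $P=0$, then $x_1\equiv0$. Boundedness on $\mathbb R$ forces $x_5\equiv0$, and (1a) gives $u_1=0$, which is not admissible. If $P\ne0$, then $x_1$ has the sign of $P$ and $(i,y)=(x_1,x_5)$ solves the zero dynamics

$$
L\dot i=y-h(i),\qquad C\dot y=-G_{sc}y-i,\qquad h(i):=Ri+\frac Pi. \tag{7}
$$

Along (7), $\frac12\frac{d}{dt}(Li^2+Cy^2)\le-P$, which excludes $P>0$.

For $P<0$ we have $h'>R$ on $i<0$. Therefore $L(i+G_{sc}y^\star)^2+C(y-y^\star)^2$ decays at a uniform exponential rate. Being bounded on $\mathbb R$, it vanishes. Hence $u_1=gy^\star/v\in U$, which completes (4). ∎

### 3.2 An upper bound on the hold time

From now on Assumptions 1 and 2 are in force. Define

$$
n(y)=\frac{y+\sqrt{y^2-4RP}}2,\qquad i_0(y)=\frac P{n(y)},\qquad w_0(y)=G_{sc}y+i_0(y).
$$

If $x_5$ is frozen at $y$, then $i_0$ is a steady value of $x_1$ and $n=y-Ri_0$ is the corresponding value of $x_2u_1$. For all $i$,

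$$
y=n+\frac{RP}n,\qquad nw_0=G_{sc}n^2+gP,\qquad yi-Ri^2-P=(i-i_0)(n-Ri). \tag{8}
$$

The *operating window* is $W=[y_-,y_+]$, where

$$
n_-=\max\Big\{u_mv,\sqrt{R\max\{P,0\}}\Big\},\qquad n_+=u_Mv,\qquad y_\pm=n_\pm+\frac{RP}{n_\pm}.
$$

The function $n$ increases and maps $W$ onto $[n_-,n_+]$, and $i_0$ is monotone. If $P\ge0$, then $w_0>0$ on $[y_-,\infty)$. If $P<0$, then $w_0$ increases on $\mathbb R$ and vanishes only at $y^\star$. By (8), condition (4) holds exactly when $w_0$ has a zero in $W$.

Suppose (4) fails. The *exit end* $y_e$ of $W$ is $y_-$ if $w_0>0$ on $W$, and $y_+$ otherwise. The other end $y_s$ is the *entry end*. With $n=n(y)$ and $n_e=n(y_e)$, substitution from (8) gives

$$
\tau(y):=\int_{y_e}^y\frac{d\zeta}{w_0(\zeta)}
=\frac{1+2RG_{sc}}{2gG_{sc}}\ln\frac{G_{sc}n^2+gP}{G_{sc}n_e^2+gP}-\frac Rg\ln\frac n{n_e}\ \ge0,\qquad y\in W. \tag{9}
$$

Thus $C\tau$ is the quasi-static time considered in [10], here with leakage and duty-ratio limits included. The next lemma shows that no input, however fast it oscillates, improves on it to leading order.

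**Lemma 2.** *Suppose (4) fails and fix $\rho\ge1$. There are $K,\eta_0>0$, depending on $\rho$, with the following property. Let $\delta\ge0$ and $\eta:=\delta+C^{-1/2}\le\eta_0$. If an admissible solution satisfies $|x(0)|\le\rho$, $x_5(0)\in W$ and $|\tilde x_2|,|\tilde x_4|\le\delta$ on $[0,T]$, then*

$$
T\le C\tau(x_5(0))+K(\delta C+\sqrt C). \tag{10}
$$

*If $I_L\ge0$, it suffices that $-\delta\le\tilde x_2,\tilde x_4\le\rho$ on $[0,T]$.*

**Proof.** Take $\eta_0\le1$, to be reduced as needed, and put $\vartheta=\sqrt C\ge1$. We may assume $T\ge2\vartheta$.

*Step 1: bounds independent of $C$.* By hypothesis $x_2$ and $x_4$ are bounded, and then so is $x_3$ by (1c). Let $f=x_2u_1$, $\gamma=L/(RC)\le R/4$ and $z=x_5-\gamma x_1$. Then

$$
C\dot z=-(G_{sc}+1/R)(z+\gamma x_1)+f/R,\qquad L\dot x_1=-(R-\gamma)x_1+z-f.
$$

In the supremum norm on $[0,T]$,

$$
\|z\|\le|z(0)|+\gamma\|x_1\|+\|f\|,\qquad \|x_1\|\le|x_1(0)|+\frac{\|z\|+\|f\|}{R-\gamma}.
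$$

Since $\gamma/(R-\gamma)\le1/3$, we obtain $|x|\le K$. It follows that $|\dot x_1|,\dots,|\dot x_4|\le K$ and $|\dot x_5|\le K/C$.

*Step 2: averaged balances.* Let $N=\lfloor T/\vartheta\rfloor$ and $Y_k=x_5(k\vartheta)$. Fix a block $[k\vartheta,(k+1)\vartheta]$ with $0\le k<N$, and let $\langle\cdot\rangle$ denote the mean over it. Write

$$
y=Y_k,\qquad \bar x_1=\langle x_1\rangle,\qquad q=y-R\bar x_1.
$$

On the block $x_5=y+O(\eta)$, and the mean of the derivative of a bounded signal is $O(\eta)$. Averaging (1a), (1d) and $\dot F=x_5x_1-Rx_1^2-Gx_2^2-R_2x_3^2-I_Lx_4$ gives

$$
\begin{gathered}
q=\langle x_2u_1\rangle+O(\eta),\qquad \langle x_3\rangle=I_L+O(\eta),\\
y\bar x_1-R\langle x_1^2\rangle=\langle Gx_2^2+R_2x_3^2+I_Lx_4\rangle+O(\eta).
\end{gathered} \tag{11}
$$

Also, by (1e),

$$
Y_k-Y_{k+1}=\frac\vartheta C\big(G_{sc}y+\bar x_1+O(\eta)\big). \tag{12}
$$

*Step 3: the case $w_0>0$ on $W$.* This includes $I_L\ge0$, and for such loads the argument uses only the one-sided hypothesis. By (11) and Jensen's inequality,

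$$
q\ge u_mv-K\eta,\qquad \bar x_1q\ge P-K\eta.
$$

For small $\eta$ we have $q\ge u_mv/2$, so $y=q+R\bar x_1\ge q+RP/q-K\eta$. Put $q'=\max\{q,u_mv\}$. Then $q'-q=O(\eta)$, so for a constant $K_1$ independent of $k$,

$$
z_k:=y+K_1\eta\ \ge\ q'+RP/q'\ \ge\ y_-.
$$

The last inequality holds because $y_-$ is the minimum of $\zeta+RP/\zeta$ over $\zeta\ge u_mv$. The first implies $q\le q'\le n(z_k)$. Hence $R\bar x_1=y-q\ge Ri_0(z_k)-K_1\eta$.

Since $w_0\ge c$ on the bounded part of $[y_-,\infty)$ that is visited, (12) yields

$$
z_k-z_{k+1}\ge\frac\vartheta C\,w_0(z_k)(1-K\eta),\qquad 0\le k\le N-2. \tag{13}
$$

*Step 4: the case $w_0<0$ on $W$.* Here $P<0$. We need an upper bound on the variance of $x_1$, because oscillations dissipate energy and could delay the charge.

Integrating (1d) over intervals of length $\sqrt\eta$, and using $|\dot x_3|\le K$, gives $|x_3-I_L|\le K\sqrt\eta$ on $[0,T]$.

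We claim that $x_1\le0$ on $[0,T]$. Suppose $x_1(t_0)>0$, and let $J\subset[0,T]$ be an interval of length $\ell\le1$ containing $t_0$. On $J$ we have $x_1u_1\ge-K_0\ell$, where $K_0$ bounds $|\dot x_1|$. Equation (1c) gives $\int_Ju_2=\ell u_2^\star+O(\sqrt\eta)$. By (1b) and (2),

$$
2C_1\delta\ \ge\ C_1\int_J\dot x_2\ \ge\ \ell\,(|P|/v-K_0\ell)-K\sqrt\eta.
$$

With $\ell=\min\{1,|P|/(2vK_0)\}$, this is impossible for small $\eta$. The claim follows.

On a block, write $i_0=i_0(y)$, $n=n(y)$ and $\xi=x_1-i_0$. Let $F_0$ be the value of $F$ at $(i_0,v,I_L,x_4^\star)$. By (8),

$$
F-F_0=\tfrac L2(x_1+i_0)\xi+O(\sqrt\eta),\qquad \dot F=(n-Rx_1)\xi+O(\sqrt\eta).
$$

Since $x_1\le0$ and $i_0<0<n$, we have $(x_1+i_0)(n-Rx_1)\le i_0n=P$. Young's inequality then gives

$$
(F-F_0)\dot F\le-\tfrac14L|P|\xi^2+K\eta.
$$

The left side is the derivative of a bounded signal, so $\langle\xi^2\rangle=O(\eta)$.

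By (11), $\langle yx_1-Rx_1^2-P\rangle=O(\eta)$. By (8), this reads $(n-Ri_0)\langle\xi\rangle=R\langle\xi^2\rangle+O(\eta)$. As $n-Ri_0\ge2\sqrt{R|P|}$, we conclude that $\bar x_1=i_0+O(\eta)$.

Consequently $n(y)=q+O(\eta)\le n_++K\eta$, and so $y\le y_++K\eta$. For small $\eta$ this implies $w_0(y)\le-c$. With $z_k:=Y_k$, (12) yields

$$
z_{k+1}-z_k\ge\frac\vartheta C\,|w_0(z_k)|(1-K\eta),\qquad 0\le k\le N-2. \tag{14}
$$

*Step 5: summation.* In both cases $z_0=x_5(0)+O(\eta)$. The points $z_0,\dots,z_{N-1}$ move monotonically in the exit direction, in steps of size $O(\eta)$, and pass $y_e$ by at most $O(\eta)$. They lie in a fixed compact interval on which $1/w_0$ is bounded and of bounded variation. Comparing a Riemann sum with (9), and using (13) or (14),

$$
(N-1)\frac\vartheta C(1-K\eta)\le\sum_{k=0}^{N-2}\frac{|z_{k+1}-z_k|}{|w_0(z_k)|}\le\tau(x_5(0))+K\eta.
$$

Since $T<(N+1)\vartheta$, (10) follows. ∎

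## 4 Controller Design

### 4.1 A current reference indexed by the supercapacitor voltage

A curve $x_1=\varphi(x_5)$ is invariant for (7) when

$$
\frac LC\,(G_{sc}y+\varphi)\,\varphi'=h(\varphi)-y. \tag{15}
$$

Put $\varepsilon=\sqrt{L/(R^2C)}$, so that $\varepsilon<1/2$. We select $\varphi$ on a *working range* $W_\varphi\subset W$ as follows.

- If $P>0$, let $b=\min\{P/(u_mv),\,(1-\varepsilon)\sqrt{P/R}\}$ and $W_\varphi=[h(b),y_+]$. Solve (15) for increasing $y$ from $\varphi(h(b))=b$.
- If $P=0$, let $W_\varphi=W$ and $\varphi=0$.
- If $P<0$, let $W_\varphi=W$. The graph of $\varphi$ consists of the parts over $W$ of the forward orbits of (7) from $(i_0(y_-),y_-)$ if $y_-<y^\star$, and from $(i_0(y_+),y_+)$ if $y_+>y^\star$. If $y^\star\in W$, set $\varphi(y^\star)=i_0(y^\star)$.

On $W_\varphi$ let $\mu=P/(v\varphi)$ if $P\ne0$, and $\mu=y/v$ if $P=0$. Extend $\varphi$ and $\mu$ continuously by constants on each side of $W_\varphi$, and define

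$$
w=G_{sc}y+\varphi,\qquad r=R-\frac LC\varphi',\qquad d=y-R\varphi-v\mu+\frac LC\varphi'w.
$$

At an end of $W_\varphi$, $\varphi'$ means the derivative from inside. If $y^\star\in W$, we instead set $\varphi'(y^\star)=0$.

When (4) fails, let $\hat y_e$ be the end of $W_\varphi$ other than $y_s$, and put

$$
\Delta=\begin{cases}
\dfrac LR\Big(4+\dfrac14\ln\dfrac{R^2C}L\Big),&P>0,\\[2mm]
0,&P=0,\\[1mm]
\dfrac{2L}R\ln\dfrac{w_0(y_s)}{w_0(y_e)},&P<0.
\end{cases} \tag{16}
$$

**Lemma 3.** *The functions $\varphi$ and $\mu$ are well defined and Lipschitz, and are $C^1$ except at finitely many points. Moreover:*

*(i) On $\mathbb R$ we have $\mu\in U$, $v\mu\varphi=P$, $|\varphi|\le K$ and $R/2\le r\le K$. On $W_\varphi$ we have $d=0$.*

*(ii) If (4) holds, then $\varphi$ is nondecreasing and equals $i_0$ at $y_-$, $y_+$ and $y^\star$.*

*(iii) If (4) fails, then $|\hat y_e-y_e|\le K/C$. On $W_\varphi$ we have $w/w_0\ge1$ and*

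$$
C\tau(y)-\Delta\ \le\ \Theta(y):=C\int_{\hat y_e}^y\frac{d\zeta}{w(\zeta)}\ \le\ C\tau(y). \tag{17}
$$

**Proof.** The case $P=0$ is immediate. For $P\neq0$, equation (15) says that $d=0$. Also, $\mu\in U$ and $|\varphi|\le K$ follow once $\varphi$ is shown to take values in $i_0(W)$.

*The case $P>0$.* Assumption 2 gives $P/n_+<b\le P/n_-$, so $\hat y_e=h(b)\in[y_-,y_+)$ and $i_0(\hat y_e)=b$. While $\varphi>0$, the function $p=y-h(\varphi)$ satisfies

$$
\varphi'=-\frac{Cp}{Lw},\qquad p'=1+\frac{Ch'(\varphi)}{Lw}\,p,\qquad p(\hat y_e)=0.
$$

Hence $p\ge0$ and $\varphi'\le0$. The function $h$ decreases on $(0,\sqrt{P/R}\,]$ and $h(\varphi)\le y=h(i_0)$, so $i_0\le\varphi\le b$. The solution therefore exists on all of $W_\varphi$, takes values in $i_0(W)$, and satisfies $w\ge w_0$. In addition,

$$
R\le r=R+p/w\le R+y_+/\min_Ww_0.
$$

By (8) and (15), $C(\varphi-i_0)/w=-L\varphi\varphi'/(n-R\varphi)$. Using $w_0\ge i_0$, $i_0n=P$ and $i_0\le\varphi$, we find

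$$
0\le C\Big(\frac1{w_0}-\frac1w\Big)\le\frac{-L\varphi\varphi'}{P-Ri_0\varphi}\le\frac{-L\varphi\varphi'}{P-R\varphi^2}.
$$

The integral of the last expression over $W_\varphi$ is at most

$$
\frac L{2R}\ln\frac P{P-Rb^2}\le\frac L{2R}\ln\frac1\varepsilon.
$$

It remains to bound $C\tau(\hat y_e)$. If $b=P/(u_mv)$, then $\hat y_e=y_-$. Otherwise $b=(1-\varepsilon)\sqrt{P/R}$, and

$$
\hat y_e-y_-\le h(b)-2\sqrt{RP}=\frac{\varepsilon^2\sqrt{RP}}{1-\varepsilon}\le\frac KC.
$$

Since $w_0\ge b$ on $[y_-,\hat y_e]$, we get $C\tau(\hat y_e)\le CR\varepsilon^2/(1-\varepsilon)^2\le4L/R$. Adding the two bounds proves (17).

*The case $P<0$.* Consider one of the selected orbits $(i,y)$. Initially $\dot i=0$ and $\dot y$ has the sign of $y^\star-y$. While $i<0$ and $\dot y\ne0$, the slope $s=\dot i/\dot y$ satisfies

$$
\dot s=\frac{1-h'(i)s}L+\frac{s(G_{sc}+s)}C,\qquad C\ddot y=-(G_{sc}+s)\dot y.
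$$

At $s=0$ we have $\dot s>0$. At $s=\sigma:=RC/(2L)$, the bound $h'>R$ and Assumption 2 give

$$
L\dot s\le1+\frac{RG_{sc}}2-\frac{R^2C}{4L}<0.
$$

Thus $0\le s\le\sigma$, and $\dot y$ keeps its sign and decays exponentially.

Both $\dot i$ and $y-h(i)=Ls\dot y$ have the sign of $\dot y$ or vanish. As $h$ increases, $i$ lies between its initial value and $i_0(y)$. So $i\in i_0(W)$, and the orbit continues, as long as $y\in W$.

With $w=G_{sc}y+i=-C\dot y$, we also have

$$
|i-i_0(y)|\le\frac{|y-h(i)|}R=\frac{Ls|w|}{RC}\le\frac{|w|}2. \tag{18}
$$

Since $w-w_0=i-i_0$ has the sign of $w$ or vanishes, $1\le w/w_0\le2$. In particular $w_0$ does not vanish, so the orbit never reaches $y^\star$.

If the orbit stays in $W$ forever, then $w\to0$, and it converges to $(i_0(y^\star),y^\star)$. Hence it crosses all of $W$ when $y^\star\notin W$, and it tends to that point when $y^\star\in W$. This defines $\varphi$ on $W$ with $0\le\varphi'\le\sigma$. Therefore $R/2\le r\le R$, which proves (i) and (ii).

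Finally, suppose (4) fails. By (18), $|w_0|\ge|w|/2$ and $w'\ge\varphi'$,

$$
C\Big|\frac1{w_0}-\frac1w\Big|\le\frac LR\,\frac{\varphi'}{|w_0|}\le\frac{2L}R\,\frac{w'}{|w|}.
$$

Integrate over $W$, using $w(y_s)=w_0(y_s)$ and $|w(y_e)|\ge|w_0(y_e)|$. This gives (17). ∎

### 4.2 The saturated feedback

Let $\operatorname{sat}$ be the projection of $\mathbb R$ onto $U$. For any gains $\kappa_1,\kappa_2>0$, we apply the passive-output feedback of [2] around the curve just constructed:

$$
\boxed{\;
\begin{aligned}
u_1&=\operatorname{sat}\big(\mu(x_5)+\kappa_1[\,vx_1-\varphi(x_5)x_2\,]\big),\\
u_2&=\operatorname{sat}\big(u_2^\star+\kappa_2[\,I_Lx_2-vx_3\,]\big).
\end{aligned}\;} \tag{19}
$$

The functions $\varphi$ and $\mu$ are computed offline. Define

$$
e=(x_1-\varphi(x_5),\ \tilde x_2,\ x_3-I_L,\ \tilde x_4),\qquad V=\tfrac12(Le_1^2+C_1e_2^2+L_2e_3^2+C_2e_4^2).
$$

**Lemma 4.** *There are $\alpha_0,c>0$, independent of $C$, such that for $0<\alpha\le\alpha_0$ the function*

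$$
S=V+\alpha LC_1e_1e_2+\alpha^2L_2C_2e_3e_4
$$

*satisfies $V/2\le S\le2V$ and, almost everywhere along (1), (19),*

$$
\dot S\le-c(e_1^2+e_3^2)-\frac{\alpha C_1u_m}4e_2^2-\frac{\alpha^2C_2}2e_4^2+d(x_5)(e_1+\alpha C_1e_2). \tag{20}
$$

**Proof.** The chain rule for $\varphi(x_5(t))$ holds almost everywhere. Indeed, on the set of times at which $x_5$ equals a given corner of $\varphi$, both $\dot x_5$ and $\frac d{dt}\varphi(x_5)$ vanish almost everywhere.

Let $\nu_1=u_1-\mu(x_5)$ and $\nu_2=u_2-u_2^\star$. Using $\mu\varphi=Gv+I_Lu_2^\star$, we obtain

$$
\begin{aligned}
L\dot e_1&=-re_1-u_1e_2-v\nu_1+d,\\
C_1\dot e_2&=-Ge_2+u_1e_1-u_2e_3+\varphi\nu_1-I_L\nu_2,\\
L_2\dot e_3&=-R_2e_3-e_4+u_2e_2+v\nu_2,\\
C_2\dot e_4&=e_3.
\end{aligned}
$$

The motion of the reference thus replaces $R$ by $r\ge R/2$, and $d$ vanishes on $W_\varphi$. It follows that

$$
\dot V=-re_1^2-Ge_2^2-R_2e_3^2-\nu_1(ve_1-\varphi e_2)-\nu_2(I_Le_2-ve_3)+de_1.
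$$

The two expressions in parentheses equal the brackets in (19). For $a\in U$ and $\nu=\operatorname{sat}(a+\kappa z)-a$, we have $\nu z\ge\nu^2/\kappa$. With $D=e_1^2+e_3^2+\nu_1^2+\nu_2^2$, this gives

$$
\dot V\le-c_1D+de_1,\qquad c_1=\min\{R/2,\,R_2,\,1/\kappa_1,\,1/\kappa_2\}.
$$

The coefficients $r,\varphi,u_1,u_2$ are bounded independently of $C$, and $u_1\ge u_m$. By Young's inequality,

$$
\begin{aligned}
\tfrac d{dt}(LC_1e_1e_2)&\le-\tfrac12C_1u_me_2^2+KD+C_1de_2,\\
\tfrac d{dt}(L_2C_2e_3e_4)&\le-\tfrac12C_2e_4^2+K(D+e_2^2).
\end{aligned}
$$

Add the three inequalities with weights $1,\alpha,\alpha^2$. For small $\alpha$ this gives (20) with $c=c_1/2$, and also $V/2\le S\le2V$. ∎

## 5 Control Law for the Overall System

We can now state the main result.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and consider (1) in closed loop with (19) for any $\kappa_1,\kappa_2>0$. There are $K,\lambda>0$, independent of $C$ and of the initial state, for which the following hold.*

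**P1** *For every $x(0)\in\mathbb R^5$, the solution is unique, admissible, and defined and bounded on $[0,\infty)$. For $t\ge t_0\ge0$,*

$$
|e(t)|\le K\exp(-\lambda(t-t_0))\,|e(t_0)|+K\int_{t_0}^t\exp(-\lambda(t-\zeta))\,|d(x_5(\zeta))|\,d\zeta. \tag{21}
$$

*The integral vanishes if $x_5\in W_\varphi$ on $[t_0,t]$. Both voltage errors then decay exponentially, with no residual term.*

**P2** *If (4) holds, then $x^\star$ is globally exponentially stable, with constants that may depend on $C$. Thus O1–O3 hold with $m=0$. If (4) fails, no admissible control achieves O1–O3.*

**P3** *Suppose (4) fails, $x_5(0)\in W_\varphi$ and $|x_5(0)-y_s|>K|e(0)|/C$. Then $x_5$ stays in $W_\varphi$ until it first reaches $\hat y_e$, at a time $T$ satisfying*

$$
C\tau(x_5(0))-\Delta-K|e(0)|\ \le\ T\ \le\ C\tau(x_5(0))+K|e(0)|. \tag{22}
$$

*Here $\tau$ is given by (9), and $\Delta=O(\log C)$ by (16).*

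**P4** *Suppose (4) fails. Fix $x(0)$ with $x_5(0)$ in the interior of $W$, and fix $\rho\ge1$. For $\delta>0$, let $T_\delta$ be the length of the longest subinterval of $[0,T]$ on which the closed loop satisfies $|\tilde x_2|,|\tilde x_4|\le\delta$. Let $T_\delta^{\max}$ be the supremum of the times for which these bounds can be held from $t=0$. The supremum is over all admissible inputs and all initial states of norm at most $\rho$ with the same supercapacitor voltage. Then, for all small $\delta$ and a constant $K_\rho$ independent of $\delta$,*

$$
\lim_{C\to\infty}\frac{T_\delta}C=\tau(x_5(0)),\qquad \limsup_{C\to\infty}\frac{T_\delta^{\max}}C\le\tau(x_5(0))+K_\rho\delta.
$$

**Proof.** *P1.* The feedback is locally Lipschitz and takes values in $U^2$. Lemma 1 gives global existence and boundedness. Taking $\alpha=\alpha_0$ in Lemma 4 yields $\dot S\le-2\lambda S+K|d|\sqrt S$, and the comparison lemma applied to $\sqrt S$ gives (21).

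*P2.* The negative statement follows from Lemma 1. Suppose (4) holds, and let $\pi$ be the projection onto $W$. By Lemma 3(ii), $d(y)=y-\pi(y)$. Moreover, $w$ vanishes at $y^\star\in W$ and increases with slope at least $G_{sc}$. Hence

$$
(y-y^\star)\,w(y)\ge G_{sc}(y-y^\star)^2,\qquad d(y)\,w(y)\ge G_{sc}\,d(y)^2.
$$

Since $C\dot x_5=-w(x_5)-e_1$,

$$
\tfrac d{dt}\big(\tfrac12Cd^2\big)\le-G_{sc}d^2-de_1.
$$

Add this to (20); the terms $de_1$ cancel. For $\alpha\le\min\{\alpha_0,\,u_mG_{sc}/(4C_1)\}$, the remaining cross term satisfies

$$
\alpha C_1|de_2|\le\tfrac12G_{sc}d^2+\tfrac18\alpha C_1u_me_2^2.
$$

Thus $S+\frac12Cd^2$ decays exponentially. Its initial value is at most a multiple of $|x(0)-x^\star|^2$, because $\varphi$ is Lipschitz and $|d(y)|\le|y-y^\star|$.

The equation $C\dot x_5=-w(x_5)-e_1$ now gives exponential decay of $x_5-y^\star$. The same follows for $x_1=\varphi(x_5)+e_1$ about its equilibrium value.

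*P3.* Let $T$ be the first time at which $x_5$ is an end of $W_\varphi$. Before that time,

$$
\tfrac d{dt}\Theta(x_5)=-1-e_1/w(x_5),\qquad |w|\ge\min_W|w_0|>0.
$$

By (21) with $d=0$, there is $K_2$ independent of $C$ such that

$$
\big|\Theta(x_5(t))-\Theta(x_5(0))+t\big|\le K_2|e(0)|. \tag{23}
$$

As $\Theta\ge0$ on $W_\varphi$, the time $T$ is finite. Furthermore,

$$
\Theta(y_s)-\Theta(x_5(0))\ge\frac{C\,|y_s-x_5(0)|}{\max_{W_\varphi}|w|}.
$$

The denominator is bounded independently of $C$. For $K$ large enough, the right side therefore exceeds $K_2|e(0)|$, and (23) shows that the end reached is not $y_s$. So $\Theta(x_5(T))=0$, and (22) follows from (23) and (17).

*P4.* The initial error $e(0)$ is bounded uniformly in $C$, and $\hat y_e\to y_e$. Hence P3 applies for all large $C$. By (21), both voltage errors are at most $\delta$ on $[t_\delta,T]$, where $t_\delta$ does not depend on $C$. The first limit follows from (22), and the second bound is Lemma 2. ∎

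**Remark 2.** For $I_L\ge0$ there is a comparison with no tolerance. Lemma 2 with $\delta=0$ shows that, for large $C$, no admissible input keeps both voltages at or above their references (and below a fixed bound) for longer than $C\tau+O(\sqrt C)$. The closed loop started with $e(0)=0$ keeps them exactly at the references for at least $C\tau-\Delta$.

**Remark 3.** Positivity of the regulated voltages need not be assumed. While $x_5\in W_\varphi$, the function $V$ does not increase. Hence $x_2$ and $x_4$ remain positive during that time if $2V(0)<\min\{C_1v^2,\,C_2(x_4^\star)^2\}$.

**Remark 4.** The constant load need not be known beforehand. Under any admissible input and for any $t_0>0$, equation (1d) gives

$$
I_L=\frac1{t_0}\Big(\int_0^{t_0}x_3\,dt-C_2\,[x_4(t_0)-x_4(0)]\Big).
$$

Proposition 1 can then be applied with $x(t_0)$ as the initial state.

## 6 Numerical Evaluation of the Bounds

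We evaluate the formulas for the simulation parameters of [1, Table 1]:

- $L=L_2=10$ mH, $R=113.2$ mΩ and $R_2=100$ mΩ;
- $C_1=8.8$ mF, $C_2=2.2$ mF and $C=62.5$ F;
- $G=50$ μS and $G_{sc}=200$ μS.

We take $v=100$ V, $x_4^\star=50$ V, $U=[0.1,1]$ and $x_5(0)=80$ V.

Condition (4) holds only for $I_L$ between about $-50$ mA and $-10$ mA. It therefore fails for the loads $\pm5$ A used in [1]. Assumption 2 holds for both loads; its last inequality reads $0.80>0.04$. Formulas (9) and (16) give the following values.

| $I_L$ | $P$ | $W$ | $C\tau(80)$ | $\Delta$ |
|---|---|---|---|---|
| $5$ A | $253$ W | $[12.86,\ 100.29]$ V | $754.4$ s | $<0.46$ s |
| $-5$ A | $-247$ W | $[7.20,\ 99.72]$ V | $453.0$ s | $<0.41$ s |

For $I_L=5$ A and $e(0)=0$, the feedback holds both voltages exactly for more than $753$ s. Lemma 2 is asymptotic and gives no number for this circuit. However, (3) alone shows that no input keeps both voltages at or above their references for $800$ s from the same state.

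## 7 Concluding Remarks and Future Research

The objectives of [1] are attainable with admissible inputs exactly when (4) holds. Under Assumption 2, the saturated feedback (19) meets them in that case with $m=0$. Otherwise it regulates both voltages exponentially on the working range, for a time that is optimal to leading order for large capacitance and small tolerance.

These results concern the averaged model with exact parameters and a constant load. The feedback has no integral action, and we have not tested it in simulation or on hardware. Two questions remain open: how to retain exact regulation under parameter uncertainty, and what the second-order term of the optimal hold time is. In the setting of Remark 2, our bounds place that term between $-O(\log C)$ and $O(\sqrt C)$.
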